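# The Exact Price of Merging in Parallel $k$-Center Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** The usual way to cluster a massive data set is to summarize its parts, and then to summarize the summaries. For $k$-center, running Gonzalez's algorithm in this way for $h$ rounds gives a $2h$-approximation. A sequential streaming algorithm achieves $2+\varepsilon$ in little memory, so one might expect a better summary to remove the dependence on $h$.

We prove that no summary does. The factor $2h$ is exactly optimal among all schemes that pass messages up a tree, even with arbitrary messages, shared randomness, unlimited computation and many additional rounds. In high-dimensional Euclidean space, for $k=n^{o(1)}$, the optimal factor is $\sqrt h$: we give a new deterministic algorithm and a matching lower bound. These results also determine the size of an $\alpha$-approximate mergeable summary. It is $\tilde\Theta(k(n/k)^{1/\lfloor\alpha/2\rfloor})$ in general metrics, and $n^{1/\lfloor\alpha^2\rfloor\pm o(1)}$ in Euclidean space when $\alpha^2$ is not an integer.

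**Keywords.** Clustering, $k$-center, parallel algorithms, mergeable summaries, lower bounds.

## 1 Introduction

When a data set is spread over many machines, each machine can replace its share with a short summary. If the summaries are together too large for one machine, they are summarized in turn. The data is read once, and nothing is sent back to the machines that hold it. However, every round can add error. We determine how much of this error is unavoidable for $k$-center.

### 1.1 Clustering algorithms

**Definition ($k$-Center).** Given a multiset $V$ of $n$ points in a metric space, find a set $C$ of at most $k$ centers that minimizes $\max_{v\in V}\operatorname{dist}(v,C)$. In the *discrete* version, $C\subseteq V$. In the *continuous* version, the centers may be any points of the space. We write $\mathit{OPT}$ for the optimum of the version at hand.

Gonzalez's algorithm [8], which we call GON, starts from any point and repeatedly adds the point farthest from those already chosen. If $k$ balls of radius $R$ cover its input, then its covering radius is at most $2R$. Otherwise, there would be $k+1$ points at pairwise distances greater than $2R$. Improving on the factor $2$ is NP-hard [10].

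### 1.2 Parallel algorithms

In the MapReduce algorithm MRG of McClintock and Wirth [16], each machine runs GON and forwards its $k$ centers. With room for $c$ points per machine, MRG takes about $h=\log(n/k)/\log(c/k)$ rounds and gives a $2h$-approximation. McClintock and Wirth note that this analysis is tight for two rounds. They ask what happens with more rounds, and with other subroutines in place of GON. The following model allows every subroutine.

**Definition (Aggregation scheme).** Fix a metric space, known to all machines, whose input points are encoded in $b$ bits each. A *scheme* is a fixed rooted tree with $n$ leaves, whose internal nodes are machines. The input points are assigned to the leaves arbitrarily.

Each non-root node $v$ sends its parent a message of a fixed length $\ell(v)\ge1$. A leaf sends its point. A machine sends any function of the messages it receives and a shared random string. The root outputs the centers.

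The number of *rounds* is the height of the tree. The scheme has *capacity* $c\ge k$ if no machine receives more than $cb$ bits. It has *ratio* $\alpha$ if, on each input, with probability at least $1/2$, it outputs a feasible solution of cost at most $\alpha\cdot\mathit{OPT}$.

A *mergeable summary* [1] must work on every tree. It consists of procedures that summarize a single point, merge two summaries, and extract centers from a summary. It has *size* $s$ if every summary fits in $sb$ bits. Its ratio must hold for each fixed way of merging the $n$ points.

### 1.3 Our contribution

Our first result is that MRG is optimal, including its constant.

**Theorem 1.** *There is a constant $C_1$ with the following property. For all $h\ge2$ and $n\ge k\ge2h+4$, there is a metric space with $b=O(h^2\log n)$ in which every $H$-round scheme of capacity $c$ with*
$$n/k\ \ge\ (C_1h^4H\log n)^h\,(c/k)^{h-1}$$
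*has ratio at least $2h$ for discrete $k$-center, and at least $2h-1$ for continuous $k$-center. Conversely, if $n/k\le\lfloor c/k\rfloor^h$, then deterministic $h$-round schemes attain both ratios in every finite metric space.*

In Euclidean space, a different subroutine does much better than the guarantee of MRG.

**Theorem 2.** *Fix $h\ge2$ and $\varepsilon>0$; all constants may depend on them. Consider continuous $k$-center in Euclidean $\mathbb R^d$, with inputs from $\{0,\dots,\Delta\}^d$.*

*(a) There is a deterministic $h$-round scheme of ratio $\sqrt h+\varepsilon$ whose messages take the space of $\sigma=O(k^{O(1)}\log^2(d\Delta))$ points. It applies whenever $n\le\lfloor c/\sigma\rfloor^h$. A variant of ratio $\sqrt{h+3}+\varepsilon$ uses $O(ckd\log(d\Delta))$ arithmetic operations per machine.*

*(b) There is a constant $C_2$ such that, for $n\ge k\ge2h+4$ and suitable $d=O(\log n)$ and $\Delta=O(n\log n)$, every $H$-round scheme with $n/k\ge(C_2H\log^2n)^h(c/k)^{h-1}$ has ratio at least $\sqrt h-\varepsilon$.*

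For example, let $c/k=(n/k)^\delta$ for a constant $\delta\in(0,1)$ with $1/\delta$ not an integer, and put $h=\lceil1/\delta\rceil$. Table 1 shows the best ratio over all schemes with $n^{o(1)}$ rounds. Some bound on the rounds is necessary, because a long path of machines can simulate a streaming algorithm.

*Table 1: Optimal ratios, for $k\ge 2h+4$.*

| Problem | Range of $k$ | Ratio | Algorithm |
|---|---|---|---|
| Metric, discrete | $k\le n^{1-\Omega(1)}$ | $2h$ | MRG [16] |
| Metric, continuous | $k\le n^{1-\Omega(1)}$ | $2h-1$ | MRG with an exact last round |
| Euclidean, continuous | $k=n^{o(1)}$ | $\sqrt h\pm\varepsilon$ | Section 3 |

**Corollary 3.** *Fix $\alpha$. The smallest size of a mergeable summary of ratio $\alpha$, in the worst case over the spaces concerned, is as follows.*

*(a) For discrete $k$-center in finite metric spaces, let $\alpha\ge2$, $h=\lfloor\alpha/2\rfloor$ and $2h+6\le k\le n^{1-\Omega(1)}$. The size is $k(n/k)^{1/h}$, up to a factor polylogarithmic in $n$.*

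*(b) For continuous Euclidean $k$-center with $d$ and $\log\Delta$ polylogarithmic in $n$, let $\alpha^2>1$ be a non-integer, $h=\lfloor\alpha^2\rfloor$ and $2h+6\le k\le n^{o(1)}$. The size is $n^{1/h\pm o(1)}$.*

Both lower bounds come from one construction. The input is a branching random walk down the tree, except that one hidden path takes the same step every time. A machine cannot report the steps of all its children, so the repeated step is forgotten at each level. A typical leaf ends close to the start of the walk, while the hidden leaf ends far away.

## 2 Related work

### 2.1 Approximations

Malkomes et al. [14] gave the two-round $4$-approximation that MRG generalizes. Ceccarello et al. [4] obtain $2+\varepsilon$ with summaries whose size is exponential in the doubling dimension. The sketches of Jiang et al. [12] give an $O(\alpha)$-approximation in Euclidean space using $n^{1/\alpha^2}\operatorname{poly}(kd\log n)$ bits. For small $k$, this already yields a randomized scheme of ratio $O(\sqrt h)$. Our algorithm is deterministic, has the optimal constant, and sends messages whose size does not depend on $n$.

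Ratio $2+\varepsilon$ is possible in a stream [17]. It is also possible in MapReduce when information can be sent back to the machines holding the data [9, 11]. Theorem 1 shows that one-way aggregation cannot match those parallel algorithms.

### 2.2 Lower bounds

The closest result is due to Chiplunkar et al. [5]. They prove a lower bound of $4$ for two-round algorithms in which each machine forwards a small subset of its points. We know of no earlier bound for arbitrary schemes that grows with the number of rounds. Feldman et al. [6] study when streaming algorithms can be simulated by merging, and separate the two models using specially constructed problems.

Polynomial space bounds for approximating the diameter in dynamic streams were recently proved for general metrics [13] and for Euclidean space [7, 19]. These arguments use deletions or linearity, and a mergeable summary need support neither. A branching construction with a random hidden path also appears in a recent streaming bound for the minimum enclosing ball [22].

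## 3 Parallel $k$-center in Euclidean space

We first prove Theorem 2(a). Suppose that many points lie at distance $\rho$ from a point $o$, in nearly orthogonal directions. Many of them must share an optimal ball, of radius $R$ say. Then $o$ is within about $\sqrt{R^2-\rho^2}$ of that ball's center. Thus moving the points to $o$ costs $\rho$, but uses up $\rho^2$ from a budget of $\mathit{OPT}^2$. By Cauchy–Schwarz, $h$ such moves cost at most $\sqrt h\cdot\mathit{OPT}$.

### 3.1 Description

Assume $\varepsilon\le1$, and set $N=\lceil10h/\varepsilon\rceil$ and $\eta=1/(48N^2)$. Fix a guess $r$ for $\mathit{OPT}$, and let $\tau=r/N$.

An *item* is a pair $(p,R)$, where $p$ is a point and $R$ is a multiple of $\tau$. Each input point $p$ starts as $(p,r)$. For a fixed optimal solution $C^*$, call the item *sound* if $\operatorname{dist}(p,C^*)\le R$.

Each machine other than the root applies Algorithm 1 and forwards the emitted items. If it rejects the guess, or receives a rejection, it forwards the rejection.

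**Algorithm 1** `Reduce`

For each value $R$ among the items:

1. Run GON on the points with value $R$. Reject if the covering radius exceeds $4r$.
2. For each resulting cluster $Q$, with center $o$, call `Split`$(Q,o,4r,R)$.

**Algorithm 2** `Split`$(Q,o,\rho,R)$

1. If $\rho\le\tau$, go to step 4.
2. Scan $Q$ and greedily pick up to $k/\eta$ points $p_1,p_2,\dots$ such that $\|p_i-o\|^2>(1-\eta^2)\rho^2$, and $\langle p_i-o,p_j-o\rangle\le\eta\rho^2$ for $i\ne j$.
3. If fewer than $k/\eta$ were picked, partition $Q$ among the balls of radius $\rho\sqrt{1-\eta^2}$ centered at $o$ and at the points $o+\eta(p_i-o)$. Recurse on each nonempty part, with its ball, and return.
4. Reject if $\rho^2>R^2+\tau^2$. Otherwise let $S=\sqrt{R^2+\tau^2-\rho^2}$.
5. Emit $(o',R')$, where $o'$ is $o$ rounded down to the grid of side $\tau/\sqrt d$, and $R'$ is the least multiple of $\tau$ that is at least $S+2\tau$.

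The shift of the center in step 3 is borrowed from algorithms for the minimum enclosing ball [2].

Since $S\le R+\tau$, we have $R'\le R+4\tau$. An item passes through `Reduce` at most $h-1$ times, so all values are at most $r+4h\tau\le2r$.

### 3.2 Approximation

**Lemma 4.** *If `Reduce` does not reject, then for each received item $(p,R)$ there are an emitted item $(o',R')$ and a number $\rho\ge0$ such that*
$$\|p-o'\|\le\rho+\tau\qquad\text{and}\qquad\rho^2+R'^2\le R^2+13\tau r .$$

*Proof.* We first show that each call of `Split` has $Q$ within distance $\rho$ of $o$. This holds for the initial calls, so it suffices to check that the balls in step 3 cover $Q$.

Suppose that $p\in Q$ is outside the smaller ball at $o$. By the greedy rule, $\langle p-o,p_i-o\rangle>\eta\rho^2$ for some $i$. (If $p$ was picked, take $p_i=p$.) Hence
$$\|p-o-\eta(p_i-o)\|^2\le\rho^2-2\eta^2\rho^2+\eta^2\rho^2=(1-\eta^2)\rho^2 .$$

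Now take the call containing $p$ that emits an item. Rounding moves $o$ by at most $\tau$, which gives the first inequality. For the second, use $R'\le S+3\tau$, $S\le2r$ and $\tau\le r/10$:
$$\rho^2+R'^2\le R^2+10\tau^2+6\tau S\le R^2+13\tau r.\qquad\square$$

**Lemma 5.** *If all received items are sound, then `Reduce` does not reject, and all emitted items are sound.*

*Proof.* GON has covering radius at most $2R\le4r$. Consider a call that reaches step 4. It suffices to show that $S$ is real and that $\operatorname{dist}(o,C^*)\le S+\tau$.

If $\rho\le\tau$, then $S\ge R$, and $o$ is within $\tau$ of a sound item of value $R$.

Otherwise, $k/\eta$ points were picked. Some $1/\eta$ of them lie within $R$ of the same center $z\in C^*$. Let $\mu$ be their mean. Expanding the square gives $\|\mu-o\|^2\le2\eta\rho^2$. Averaging over these points,
$$R^2\ge\operatorname{avg}\|p_i-z\|^2=\|z-\mu\|^2+\operatorname{avg}\|p_i-o\|^2-\|\mu-o\|^2\ge\|z-\mu\|^2+\rho^2-3\eta\rho^2 .$$
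As $\rho\le4r$, we have $3\eta\rho^2\le\tau^2$. Therefore $S$ is real, $\|z-\mu\|\le S$, and $\|\mu-o\|\le\tau$. $\square$

### 3.3 Multi-round analysis

The root looks for at most $k$ centers such that every item $(p,R)$ has a center within $\kappa R$. There are two variants.

- For $\kappa=1$, it searches exhaustively over the partitions of the items into $k$ groups.
- For $\kappa=2$, it uses Plesník's greedy rule [20]. It scans the items by increasing $R$, and opens $p$ if no open center is within $2R$.

If the items are sound, both variants succeed. For the first, $C^*$ is a solution. For the second, two opened items with values $R$ and $R'$ are more than $R+R'$ apart, so they have different nearest centers in $C^*$. By Lemma 5, every guess $r\ge\mathit{OPT}$ therefore succeeds.

Now consider any successful guess. Lemma 4 takes each input point through $m\le h-1$ moves, with parameters $\rho_1,\dots,\rho_m$, to an item of some value $R$ at the root. Telescoping gives $\sum_j\rho_j^2+R^2\le r^2+13h\tau r$. By Cauchy–Schwarz, the distance from the input point to the output is at most
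$$\sum_j\rho_j+\kappa R+h\tau\ \le\ \sqrt{h-1+\kappa^2}\,\sqrt{r^2+13h\tau r}+h\tau\ \le\ (1+\varepsilon)\sqrt{h-1+\kappa^2}\;r .$$

If there are more than $k$ distinct points, then $1/2\le\mathit{OPT}\le\Delta\sqrt d$. We run the $O(\log(d\Delta))$ guesses $(1+\varepsilon)^i/2$ that cover this range, and use the smallest successful one. It is at most $(1+\varepsilon)\mathit{OPT}$. To handle the remaining case, each machine also forwards the distinct points below it, as long as there are at most $k$. Rescaling $\varepsilon$ gives both ratios of Theorem 2(a).

### 3.4 Runtime analysis

The radius in `Split` falls from $4r$ to $\tau$ within $L=O(N^4\log N)$ levels of recursion. Each call makes at most $k/\eta$ further calls. So `Reduce` emits at most
$$\sigma_0=(2N+1)\,k\,(k/\eta)^L$$
items. These lie in $[0,\Delta]^d$ and take $O(d\log(d\Delta))$ bits each. Summing over the guesses gives the message size $\sigma$, and a tree of fan-in $\lfloor c/\sigma\rfloor$ respects the capacity.

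For each guess, a machine receives at most $c$ items. Each takes part in $O(kL/\eta)=O(k)$ distance and inner-product computations. The greedy last round obeys the same bound. This completes the proof of Theorem 2(a).

## 4 Hiding a point from a scheme

This section contains the part of the argument that both lower bounds share. Fix an $H$-round scheme of capacity $c$, and fix its random string. We regard the output as a message of length $\ell(\text{root})=kb$. Put
$$t=\lfloor(k-h-1)/2\rfloor\ge k/4\qquad\text{and}\qquad\lambda=100h^2 .$$
The input will consist of $t$ copies of a random structure, one of which contains the hidden point.

### 4.1 Levels of compression

The tree may be unbalanced, and its messages may have very different lengths. We first find $h$ nested levels at which it must compress.

A *block* $X$ is either a nonempty set of siblings or the root alone. Its message is the concatenation of its members' messages, and has length $\ell(X)\le cb$. A node is *below* $X$ if it is a member of $X$ or a descendant of one. Let $n(X)$ count the leaves below $X$, and let
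$$B(X)=\lceil\lambda\,\ell(X)/t\rceil .$$
Call $X$ a *$1$-block* if $n(X)\ge tB(X)$. For $j\ge2$, call $X$ a *$j$-block* if below it there are $B(X)+3$ many $(j-1)$-blocks with disjoint sets of leaves. Note that every $j$-block has a $1$-block below it.

**Lemma 6.** *Let $\gamma_j=\lambda(8H\lambda cb/t)^{j-1}$. If $n(X)\ge\gamma_j(\ell(X)+t)$, then $X$ is a $j$-block.*

*Proof.* For $j=1$, we have $tB(X)\le\lambda\ell(X)+t$.

For $j\ge2$, let $W=2cb\gamma_{j-1}$ and $m=B(X)+3$. By induction, every block with at least $W$ leaves is a $(j-1)$-block. Suppose that $X$ is not a $j$-block. Then any collection of such blocks below $X$ with disjoint leaves has fewer than $m$ members.

Call a node below $X$ *heavy* if it has at least $W$ leaves, and *light* otherwise. There are fewer than $m$ minimal heavy nodes, and hence at most $Hm$ heavy nodes.

The maximal light nodes partition the leaves below $X$. Each is a member of $X$ or a child of a heavy node, so they form at most $Hm+1$ families of siblings. Cut each family greedily into blocks with between $W$ and $2W$ leaves, and a remainder with fewer than $W$. Fewer than $m$ such blocks arise in total. Since $m\le\lambda(\ell(X)+t)/t$,
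$$n(X)<2Wm+(Hm+1)W\le4HmW\le\gamma_j(\ell(X)+t).\qquad\square$$

In particular, the root is an $h$-block whenever
$$n/k\ \ge\ (32H\lambda b)^h\,(c/k)^{h-1}.\tag{1}$$

Assume (1), and give the root level $h$. Recursively, for each chosen block $X$ of level $j\ge2$, take $B(X)$ of its $(j-1)$-blocks as its *children* $X_1,\dots,X_{B(X)}$, of level $j-1$. Below one of the three spare blocks, choose a $1$-block as the *store* of $X$. A block of level $1$ is its own store. Below the root's other two spare blocks, reserve $1$-blocks $Z$ and $Z'$.

### 4.2 Planted inputs

Let $\Gamma$ be a finite group, let $A$ be a finite set of *colors*, and fix $g_a\in\Gamma$ for each $a\in A$. A *record* is a tuple in $[t]\times[h]\times\Gamma\times A$. Each application will supply a fixed map from records to points. Unused leaves hold a fixed dummy point.

The *plain filling* of a level-$j$ block $X$, with *label* $y\in\Gamma^t$, is defined as follows. All colors are drawn uniformly and independently.

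1. Index $tB(S)$ leaves of the store $S$ of $X$ by pairs $(i,\beta)\in[t]\times[B(S)]$. Leaf $(i,\beta)$ receives the record $(i,j,y_i,a)$, for a fresh color $a$.
2. If $j\ge2$, draw a color $a_{i\beta}$ for each $(i,\beta)\in[t]\times[B(X)]$. Give the child $X_\beta$ the plain filling with label $(y_i\,g_{a_{i\beta}})_{i\in[t]}$.

Given a copy $i^*\in[t]$ and a color $w$, the *planted filling* differs in two ways. In step 1, leaf $(i^*,\beta)$ uses the color $w$, for one uniformly random $\beta$. In step 2, for one independent uniformly random $\beta$, we set $a_{i^*\beta}=w$ and give $X_\beta$ the planted filling, with the same $i^*$ and $w$.

We need the standard fact behind round elimination [18], that a short message says little about a random coordinate.

**Lemma 7.** *Let $\xi_1,\dots,\xi_m,w'$ be uniform colors, let $J$ be uniform in $[m]$, and let $Y,Y'$ be arbitrary random variables, all independent. Let $M$ be an $\ell$-bit function of $(Y,Y',\xi)$, where $m\ge\lambda\ell$. Then $(Y,J,\xi_J,M)$ and $(Y,J,w',M)$ are within total variation distance $\lambda^{-1/2}$.*

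*Proof.* The Kullback–Leibler divergence between the two distributions is $\frac1m\sum_iI(\xi_i;M\mid Y)$. By independence, this is at most $\frac1mI(\xi;M\mid Y)\le\ell/m$. Apply Pinsker's inequality. $\square$

**Lemma 8.** *Let $X$ have level $j$, and let $y$, $i^*$ and $w$ be uniform and independent. Let $M$ and $M^\circ$ be the messages of $X$ under the planted and plain fillings with label $y$. Then $(y,i^*,w,M)$ and $(y,i^*,w,M^\circ)$ are within total variation distance $(2j-1)\lambda^{-1/2}$.*

*If $X$ is the root, this remains true when $Z$ and $Z'$ are filled by any random procedure whose only input is $y$.*

*Proof.* Let $j=1$. The planted experiment is equivalent to drawing a plain filling, choosing a uniform position $J=(i^*,\beta)$, and letting $w$ be the color found there. There are $tB(X)\ge\lambda\ell(X)$ positions, so Lemma 7 applies with $Y=y$.

Let $j\ge2$. The message of $X$ is determined by the messages of its store and its children, together with those of $Z$ and $Z'$ at the root. We pass from the planted experiment to the plain one in three steps.

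First, fill the store plainly. As in the case $j=1$, this changes the joint distribution of $(y,i^*,w)$ and the store's message by at most $\lambda^{-1/2}$. Everything else is generated from $(y,i^*,w)$ with fresh randomness, so the same bound holds for $(y,i^*,w,M)$.

Second, fill the planted child $X_\beta$ plainly, keeping its label $y'$. Condition on $\beta$. Because $y$ is uniform, $y'$ is uniform and independent of $i^*$, $w$ and all the colors drawn in step 2 at $X$. Moreover, $y$ is determined by $y'$ and those colors. Hence $y$, and the filling outside $X_\beta$, can be generated from $(y',i^*,w)$ with fresh randomness. By induction, this step costs at most $(2j-3)\lambda^{-1/2}$.

The experiment now consists of a plain filling of $X$, with $w$ equal to the color $a_{i^*\beta}$ at a uniform position. Third, replace $w$ by an independent color. By Lemma 7, with $Y=y$ and $\xi=(a_{i\beta})$, this costs at most $\lambda^{-1/2}$. The result is the plain experiment. $\square$

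## 5 Approximation ratio in general metrics

We construct a metric in which a walk with distinct colors fits in a ball of radius $1$, while each repetition of a color adds $2$ to the distance. For the discrete problem, the input must also contain the optimal centers. The stores and the block $Z$ keep these centers hidden.

### 5.1 The metric

Let $A=[D]$, where $D=500n^2$. We use a group without short relations, following Margulis [15]. The matrices
$$\mathsf U=\begin{pmatrix}1&2\\0&1\end{pmatrix}\qquad\text{and}\qquad\mathsf L=\begin{pmatrix}1&0\\2&1\end{pmatrix}$$
freely generate a free group [21]. Hence so do the conjugates
$$g_a=\mathsf U^a\mathsf L\mathsf U^{-a}=\begin{pmatrix}1+4a&-8a^2\\2&1-4a\end{pmatrix},\qquad a\in[D].$$
These matrices and their inverses have absolute row sums at most $13D^2$. Let $\Gamma=\mathrm{SL}_2(\mathbb Z/q\mathbb Z)$, with $q=(13D^2)^{(2h+1)^2}+2$. Then no nonempty reduced word of length at most $(2h+1)^2$ in the $g_a^{\pm1}$ equals the identity of $\Gamma$.

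Let $G$ be the layered graph with vertices $(j,y)$, for $0\le j\le h+1$ and $y\in\Gamma$. For each $a\in A$ and $j\ge1$, it has an arc of color $a$ from $(j,y)$ to $(j-1,yg_a)$. An undirected cycle in $G$ spells a reduced word, so it has length greater than $(2h+1)^2$.

The metric space consists of the dummy point and $t$ disjoint copies of the following points.

- *Ordinary points* are the arcs leaving layers $1,\dots,h$. Each *forbids* its own color.
- *Top points* are pairs consisting of an arc leaving layer $h+1$ and a second color. Each *forbids* that second color.
- *Apexes* are the vertices of layer $h+1$.

Within a copy, join each apex to every top point whose arc leaves it. Also join $p$ and $p'$ if some directed path $f_0,f_1,\dots,f_m$, with $m\ge1$, satisfies both of the following:

- $f_0$ is the arc of $p$, and $f_m$ is the arc of $p'$;
- the colors of $f_1,\dots,f_m$ are distinct, and $p$ forbids none of them.

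Distance is the shortest-path distance in this undirected graph, truncated at $2h$. There are $n^{O(h^2)}$ points, so $b=O(h^2\log n)$. For a large enough $C_1$, the hypothesis of Theorem 1 therefore implies (1).

Fix a copy and a vertex $v_h=(h,y)$. Ignoring directions, the vertices within $2h^2+2h$ steps of $v_h$ induce a tree $T$ in $G$. A point of this copy *reveals* the color $a$ if it lies in the branch of $T$ that begins with the arc of color $a$ leaving $v_h$. The branch includes that arc. A point reveals at most one color.

For a color $w$, let $v_j=(j,yg_w^{h-j})$, and let $e_j$ be the arc from $v_j$ to $v_{j-1}$. We call $e_h,\dots,e_1$ the *spine*.

**Lemma 9.** *If $p$ does not reveal $w$, then $\operatorname{dist}(e_1,p)\ge2h-1$. Equality requires that $p$ be a top point whose arc enters $v_h$, and that $p$ not forbid $w$.*

*Proof.* A directed path has at most $h+1$ arcs. So any sequence of at most $2h-1$ joins starting at $e_1$ stays in $T$, as do the directed paths that witness those joins.

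Deleting the spine arcs splits $T$ into parts $T_0,\dots,T_h$, with $v_j\in T_j$. Say that a point $p$ in $T_j$ *feeds* $v_j$ if $p$ does not forbid $w$, and some directed path in $T_j$ starts with the arc of $p$ and ends at $v_j$. An apex feeds nothing. Define
$$\varphi(p)=\begin{cases}0&\text{if }p=e_1,\\2j-1&\text{if }p=e_j\text{ with }j\ge2,\text{ or if }p\text{ feeds }v_j,\\2j&\text{for every other point }p\text{ in }T_j.\end{cases}$$

We claim that $\varphi$ changes by at most $1$ across each join witnessed in $T$. This is clear if the two points are in the same part, which is always the case for a join with an apex.

Otherwise, the directed path from $p$ to $p'$ contains a spine arc $e_j$. It contains only one, because the colors after the first arc are distinct, and a spine arc forbids $w$. Either $p=e_j$ with $j\ge2$, or $p$ feeds $v_j$. Thus $\varphi(p)=2j-1$. Either $p'=e_j$, or $p'$ is in $T_{j-1}$ and is reached by a directed path from $v_{j-1}$. In the latter case $p'$ cannot feed $v_{j-1}$. Thus $\varphi(p')\in\{2j-2,2j-1\}$, which proves the claim.

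Now suppose that $\operatorname{dist}(e_1,p)\le2h-1$. Then $p$ is in $T$, and $\varphi(p)\le\operatorname{dist}(e_1,p)$. Since $p$ does not reveal $w$, it is in $T_h$. Hence $p$ feeds $v_h$, and its distance from $e_1$ is exactly $2h-1$. $\square$

### 5.2 Proof of Theorem 1

**The input.** Draw $y\in\Gamma^t$, $i^*$ and $w$ uniformly, and give the root the planted filling. The record $(i,j,y',a)$ stands for the arc of color $a$ leaving $(j,y')$ in copy $i$. We use the notation of Section 5.1 in copy $i^*$, with $v_h=(h,y_{i^*})$. The planted records are exactly the spine arcs.

It remains to fill $Z$ and $Z'$. For each copy $i$, draw colors $u_{i\beta}$ and $u'_{i\beta}$ for every $\beta\in[B(Z)]$, and draw a uniform index $\beta_i\in[B(Z)]$. Set $z_i=y_i\,g_{u_{i\beta_i}}^{-1}$. Leaf $(i,\beta)$ of $Z$ holds the top point of copy $i$ whose arc leaves $(h+1,z_i)$ with color $u_{i\beta}$, and which forbids $u'_{i\beta}$.

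The point with $\beta=\beta_i$ is the *hub* of copy $i$. Its arc enters $(h,y_i)$. We make the hub of copy $i^*$ forbid $w$, by setting $u'_{i^*\beta_{i^*}}=w$. Finally, $Z'$ holds the $t$ apexes $(h+1,z_i)$.

Each block that we filled has its own store, with at least $t$ leaves. So at most $3n$ independent colors are drawn in total. Call the outcome *good* if they are all distinct. This has probability at least $1-9n^2/(2D)\ge0.99$.

**The optimum.** For a good outcome, choose as centers the apexes, the hubs, the spine arcs and, if present, the dummy point. These are at most $2t+h+1\le k$ input points.

Every top point is joined to its apex. An ordinary input point of copy $i$ is the last arc of the directed path from $(h,y_i)$ that the filling generated. The planted arcs of this path form an initial segment. Its other colors are distinct and differ from $w$. If the segment is empty, the point is joined to the hub. Otherwise, it equals or is joined to the last arc of the segment. Hence $\mathit{OPT}\le1$ in both versions.

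**The output.** We first remove $w$ from $Z$. The vector $z$ is uniform, and is independent of $u$, $i^*$ and the indices $\beta_i$. Apply Lemma 7 to the message of $Z$, with $Y=(z,u)$, $\xi=u'$ and $J=(i^*,\beta_{i^*})$. The other indices $\beta_i$, the label $y$ and the rest of the input can be generated from $(Y,J,w)$ with fresh randomness. So, at a cost of $\lambda^{-1/2}$ in total variation, we may assume that $Z$ and $Z'$ are filled from $y$ alone.

Lemma 8 now replaces the planted filling by the plain one. The total cost is $2h\lambda^{-1/2}=0.2$. In the resulting experiment, $w$ is independent of $(y,i^*,\text{output})$, and the output reveals at most $k$ colors. So, in the original experiment, some output point reveals $w$ with probability at most $0.2+k/D<0.21$.

With probability at least $0.78$, then, the outcome is good and no center reveals $w$. By Lemma 9, the input point $e_1$ is at distance at least $2h-1$ from the output. The only input point whose arc enters $v_h$ is the hub, and it forbids $w$. So if the centers are input points, that distance is $2h$.

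This holds for every value of the random string. By averaging, some fixed input defeats any smaller ratio with probability at least $0.78$.

**The converse.** This is the analysis of MRG [16], with fan-in $\lfloor c/k\rfloor$. Every machine receives a subset of $V$, so each run of GON adds at most $2\cdot\mathit{OPT}$ to the covering radius. In the continuous version, the root can instead solve its instance exactly, which adds at most $\mathit{OPT}$. $\square$

## 6 Approximation ratio in Euclidean space

We now prove Theorem 2(b). The geometric fact we use is that $h$ independent steps travel about $\sqrt h$ times as far as one step, while $h$ equal steps travel $h$ times as far.

**The input.** Assume $\varepsilon<1$. Let $K=\lceil1/\varepsilon\rceil$, let $d$ be a sufficiently large constant multiple of $h^2\varepsilon^{-2}\log n$, and let $q=200hKdn$. Take
$$\Gamma=\mathbb Z_q^d,\qquad A=\{-1,1\}^d,\qquad g_a=Ka,$$
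and identify $\Gamma$ with $\{0,\dots,q-1\}^d$. A level-$1$ record $(i,1,y',a)$ stands for the point $y'+Ka$, reduced modulo $q$. All other leaves hold the origin. As $b=O(\log^2n)$, the hypothesis of the theorem implies (1).

Draw $y$, $i^*$ and $w$ uniformly, and use the planted filling. Call the outcome *good* if:

- every coordinate of every $y_i$ lies in $[hK,\,q-1-hK]$; and
- every two independently drawn colors satisfy $|\langle a,a'\rangle|\le\varepsilon d/h$.

By the choice of $q$, Hoeffding's inequality and a union bound, this has probability at least $0.98$.

**The optimum.** In a good outcome, no sum wraps around modulo $q$. Each point other than the dummy has the form $y_i+mKw+Ks$. Here $0\le m\le h$, with $m=0$ unless $i=i^*$, and $s$ is a sum of at most $h$ independently drawn colors. Expanding the square gives $\|s\|^2\le(1+\varepsilon)hd$.

Take as centers the origin, the points $y_i$, and the points $y_{i^*}+mKw$ for $1\le m\le h$. There are at most $t+h+1\le k$ of them, so
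$$\mathit{OPT}\le K\sqrt{(1+\varepsilon)hd}.$$
The input also contains the point $x=y_{i^*}+hKw$.

**The output.** Project each center onto $[0,q-1]^d$, and round it to a nearest integer point. This increases its distance to $x$ by at most $\sqrt d/2$. It also makes the output a $kb$-bit message, so Lemma 8 applies.

For a rounded center $p$, let $\theta_p$ be the unit vector along $p-y_{i^*}$, or a fixed unit vector if $p=y_{i^*}$. In the plain experiment, $w$ is independent of $\theta_p$. Hoeffding's inequality gives
$$\Pr\big[\langle w,\theta_p\rangle^2>\varepsilon d\big]\le2e^{-\varepsilon d/2}\le0.01/k .$$
By Lemma 8, with probability at least $0.77$ the planted outcome is good and every center has $\langle w,\theta_p\rangle^2\le\varepsilon d$.

In this event, $x$ is at distance at least $hK\sqrt{(1-\varepsilon)d}$ from each line $y_{i^*}+\mathbb R\theta_p$, and hence from each $p$. The cost of the original output, divided by $\mathit{OPT}$, is then at least
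$$\frac{hK\sqrt{(1-\varepsilon)d}-\sqrt d/2}{K\sqrt{(1+\varepsilon)hd}}\ \ge\ (1-\varepsilon)\sqrt h-\varepsilon .$$
Averaging over the random string and rescaling $\varepsilon$ completes the proof. $\square$

## 7 Mergeable summaries

*Proof of Corollary 3.* Merging summaries of size $s$ along a balanced binary tree gives a scheme with $H=O(\log n)$ and $c=\max(2s,k)$.

In case (a), we have $\alpha<2(h+1)$. Theorem 1, with $h+1$ in place of $h$, forces $c/k\ge(n/k)^{1/h}/\operatorname{polylog}n$. For large $n$ this exceeds $1$, so $c=2s$, and the lower bound follows. In case (b), we have $\alpha<\sqrt{h+1}$, and Theorem 2(b) applies in the same way.

For the upper bounds, we use buffers in the manner of Bentley and Saxe [3]. In case (a), a *reduction* is a run of GON, and we set $\sigma_0=k$. In case (b), it is a run of `Reduce`, with $\sigma_0$ as in Section 3.4, and we keep one structure for each guess. Let $F=\lceil(n/\sigma_0)^{1/h}\rceil$.

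A summary has buffers $0,\dots,h-1$, and input points enter buffer $0$. To merge two summaries, concatenate the corresponding buffers. Then, for $j=0,\dots,h-2$ in turn, if buffer $j$ has at least $\sigma_0F$ entries, reduce it and move the result into buffer $j+1$.

Each reduction divides the number of entries by at least $F$. So at most $n/F^{h-1}\le\sigma_0F$ entries ever reach the last buffer, and a summary has at most $h\sigma_0F$ entries. Each input point passes through at most $h-1$ reductions. Running the root's procedure on the union of the buffers therefore gives ratio $2h\le\alpha$ in case (a). In case (b) it gives $\sqrt h+\varepsilon\le\alpha$, for small enough $\varepsilon$. $\square$

## 8 Conclusion

We have determined how the quality of a $k$-center solution deteriorates under repeated summarization. In general metrics, no choice of summary improves on the guarantee of Gonzalez's $k$ centers. In Euclidean space, the errors of successive rounds can be made to add in squares, and no scheme does better. In both settings, every constant ratio requires mergeable summaries of polynomial size once $k$ is a large enough constant, although $O(k)$ points suffice in a stream.

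### Future work

The exponent of $k$ in our Euclidean summaries is a large constant, so the algorithm is not yet practical. Can summaries of size nearly linear in $k$ achieve ratio $O(\sqrt h)$? Our lower bounds also need an adversarial assignment of points to machines. We do not know the optimal ratio for $h$ rounds when that assignment is random.
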